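# Minimax Regret of Finite-Width Neural Contextual Bandits Under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the minimax regret of contextual bandits with delayed rewards and an unrestricted number of arms, when the mean reward is a two-layer ReLU network of width $m$ on the unit sphere of $\mathbb R^d$. The network is bias-free and has bounded norm, and its weights are otherwise arbitrary. One arm per round has a uniformly distributed context, and the other arms may be adversarial. For every delay distribution, with $q(t)=\mathbb P(\tau<t)$, the minimax regret is
$$\tilde\Theta\Big(\sum_{t\le T}\min\Big\{1,\Big(\frac{m^2d^2}{t\,q(t)}\Big)^{1/4}\Big\}\Big)$$
once $m$ and $d$ exceed polylogarithmic thresholds. In particular, it is at most $\tilde O(\sqrt{md}\,T^{3/4})$ plus an absolute constant times the median delay. The analysis replaces the neural tangent kernel by a new inequality, $\|f\|_\infty^3\le\tilde O(md)\|f\|_2^2$, which holds for every such network and is sharp up to logarithms. The exponent $3/4$ remains optimal when the whole sphere is available in every round. With a third layer, the regret becomes nearly linear.

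## I. Introduction

In a contextual bandit (CB) problem, an agent repeatedly chooses among arms described by context vectors and receives a noisy reward for its choice. In applications such as recommendation, the reward is a nonlinear function of the context, the catalogue of arms is very large, and the reward is reported long after the decision. NeuralUCB [2] and NeuralTS [3] address the nonlinearity by modelling the reward with a bias-free ReLU network on the unit sphere.

Delays are well understood for simpler models. They cost an additive term in multi-armed bandits [4], and this term can be expressed through quantiles of the delay [5]. For a fixed arm set, the term is dimension-free in kernel bandits [6] and in linear bandits [7]. For generalized linear CBs, Howson et al. [8] obtained an additive term $\tilde O(d^{3/2}\mathbb E[\tau])$. Moghimi, Jose and Moothedath [1] carried this analysis over to neural CBs. Under sub-exponential delays they proved regret $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}D_+)$. Here $\tilde d$ is the effective dimension of the neural tangent kernel (NTK), and $D_+$ depends on the mean and the tail of the delay.

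These neural guarantees require a width polynomial in $T$, at which the network acts as a kernel method and does not learn features. The worst-case rate obtained from this kernel is $\tilde O(T^{1-1/(2d)})$ [9], which is linear in $T$ once $d\ge\log T$. The experiments of [1], in contrast, use two layers, width 128, up to 7840 input dimensions, and in some runs Pareto delays. This raises the question of what is achievable under delay for networks of finite width.

Existing results beyond the NTK leave this question open for large arm sets, even without delay. Reductions to regression [10], [11], including the delayed version in [12], cover finite-width networks but pay a factor $\sqrt K$ for $K$ arms. With unrestricted $K$, a single ReLU with a bias already needs exponentially many rounds [13]. Dong and Ma [14] showed that two-layer networks of bounded norm and *unbounded* width cannot be estimated uniformly from polynomially many samples.

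The known positive results need more structure. They concern polynomial activations [15], a single neuron [16], or ReLUs with unit output weights and separated directions [17]. Parameter recovery is known for well-conditioned weights [18]. Arbitrary two-layer networks can be learned from queries [19], but the guarantee is in mean square, which does not locate a maximizer.

This work makes the following contributions.

1. We give an algorithm with regret $\tilde O(\sqrt{md}\,T^{3/4})+O(\text{median delay})$ for every bias-free two-layer ReLU network of bounded norm and any number of arms, provided one arm per round is uniformly distributed. To our knowledge, no sublinear bound that is polynomial in $m$ and $d$ and free of $K$ was known for this class, even without delay.
2. We prove a lower bound that matches a refined form of this guarantee, up to logarithms, in the width, the dimension, the horizon and the entire delay distribution.
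3. We prove a sharp inequality between the uniform and mean-square norms of such networks. It shows that ordinary least squares estimates them uniformly from polynomially many samples.
4. We show that free choice of inputs does not improve the exponent $3/4$, and that no comparable guarantee exists at depth three.

**Organization:** Section II describes the model. Section III presents the algorithm and the results. Section IV proves the upper bound and the inequality, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Setting

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. We use the convention $1/0=\infty$.

### A. Neural Contextual Bandits

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. We write $\|f\|_\infty$ for the supremum norm on $\mathbb S$, and $\|f\|_2$ for the $L^2$ norm under the uniform probability measure.

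In round $t$ the agent sees a compact set $\mathcal A_t\subseteq\mathbb S$ of context vectors, one for each arm. The number $K$ of arms may be infinite. The agent selects $x_t\in\mathcal A_t$, which generates a reward $r_t=h(x_t)+\xi_t$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal A_t}h(x)-h(x_t)\Big].$$
With $\sigma(s)=\max\{s,0\}$, define
$$\mathcal N(m,B)=\Big\{x\mapsto\sum_{i=1}^m a_i\sigma(\langle w_i,x\rangle):\ w_i\in\mathbb S,\ \sum_{i=1}^m|a_i|\le B\Big\}.$$
This is the two-layer architecture of [1]–[3], with the scale of each neuron moved to its output weight. We set
$$p=md,\qquad \iota=\log(2mdT).$$

### B. Contextual Bandits with Delayed Feedback

The feedback protocol is that of [1], with delays rounded up to integers. The reward $r_s$ is revealed, together with its index $s$, at the end of round $s+\tau_s$, where $\tau_s\in\{0,1,\dots,\infty\}$. It can therefore be used in round $t$ exactly when $\tau_s<t-s$.

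### C. Assumptions

**Assumption 1.** The mean reward $h$ belongs to $\mathcal N(m,1)$. Given $x_t$, the noise $\xi_t$ is drawn independently of the past from a centered 1-sub-Gaussian law that depends only on $x_t$.

**Assumption 2.** Each $\mathcal A_t$ contains a designated vector $u_t$ that is uniform on $\mathbb S$ and independent of the past. The rest of $\mathcal A_t$ may be chosen by an adaptive adversary.

**Assumption 3.** The delays are i.i.d. and independent of the vectors $u_t$ and of the randomness that generates the noise. Their distribution is arbitrary and unknown.

Assumption 2 holds when $\mathcal A_t=\mathbb S$, since the agent can draw $u_t$ itself. It also holds when the contexts are drawn afresh in each round with uniform marginals and any dependence between arms. Some condition of this kind is necessary. On the arms $v_y$ of Section V-B, a single ReLU can be positive at any prescribed arm and zero at all the others.

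## III. Delayed NeuralFE Algorithm

The algorithm uses forced exploration (FE), in the tradition of Epoch-Greedy [20]. The rate of exploration is set by the number of rewards that have actually arrived.

> **Algorithm 1: Delayed NeuralFE**
>
> **Input:** width $m$ and dimension $d$.
>
> For $t=1,2,\dots$:
> 1. Let $N_t$ be the number of exploratory rounds before round $t$. Let $M_t$ be the number of those whose rewards have arrived.
> 2. Set $\alpha_t=\min\{1,(p^2/M_t)^{1/3}\}$.
> 3. If $N_t\le t\alpha_t$, play $u_t$ and call the round *exploratory*.
> 4. Otherwise, let $\hat f_t$ be a least-squares fit in $\mathcal N(m,1)$ to the first $2^{\lfloor\log_2M_t\rfloor}$ exploratory observations to have arrived, breaking ties in arrival time by index. Play a maximizer of $\hat f_t$ over $\mathcal A_t$.

**Remark 1.** The algorithm needs neither $T$ nor any information about the delays, and it trains a network only $O(\log T)$ times. We assume that the fit and the maximization are solved exactly. Our results are statistical and make no claim about running time.

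### A. Main Result: Regret Bounds

Let $q(t)=\mathbb P(\tau_1<t)$, and define
$$\psi_p(t)=\min\Big\{1,\Big(\frac{p^2}{t\,q(t)}\Big)^{1/4}\Big\},\qquad \Psi_T(p)=\sum_{t=1}^T\psi_p(t).$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, for all $m,d,T$,*
$$R_T\le C\iota^{4/3}\,\Psi_T(p). \tag{1}$$
*Moreover, for every integer $D\ge1$,*
$$R_T\le C\iota^{4/3}\,\frac{\sqrt{md}\;T^{3/4}}{q(D)^{1/4}}+8D. \tag{2}$$

The bound (1) is optimal for every delay distribution.

**Theorem 2.** *Suppose that $m\ge C\iota$ and $d\ge C\iota^3$. For every delay distribution and every algorithm, there is an instance satisfying Assumptions 1–3, with i.i.d. arm sets of size $8T+1$ and standard Gaussian noise, on which*
$$R_T\ge c\,\iota^{-7}\,\Psi_T(p).$$

The next result concerns an agent that may query any input.

**Theorem 3.** *Let $k=\lceil\log_2T\rceil+5$, $d\ge k$, $m\ge2k+3$, and $\mathcal A_t=\mathbb S$ for all $t$. Fix any algorithm.*

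*(a) For every delay distribution, with standard Gaussian noise, some $h\in\mathcal N(m,1)$ gives $R_T\ge ck^{-5}\Psi_T(1)\ge ck^{-5}T^{3/4}$.*

*(b) Some three-layer network $h=\sigma(f)$, with $f\in\mathcal N(m,1)$, gives $R_T\ge T/(4k^{3/2})$, even without noise or delay.*

Theorem 1 rests on the following inequality.

**Theorem 4.** *Every $f\in\mathcal N(m,B)$ satisfies*
$$\|f\|_\infty^3\le C\,B\,md\,\log^3(2m)\,\|f\|_2^2 .$$

### B. Discussion on Theorems 1–4

*The cost of delay.* Taking $D$ to be one plus the median delay in (2) gives the bound stated in the abstract. It requires no moment condition, and its delay term contains no dimension, width or logarithmic factor.

The bound (1) is more precise. A constant delay $D\le T$ gives $\Psi_T(p)\asymp\min\{T,\sqrt p\,T^{3/4}+D\}$. If instead $q(t)\ge c\min\{1,t/T\}$ for $t\ge3$, then $\Psi_T(p)\le C\sqrt p\,T^{3/4}$. Thus uniform and exponential delays cost only a constant factor, even when their mean is as large as $T$. The same is true of the Pareto delays simulated in [1].

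*Comparison with earlier bounds.* The assumptions here and in [1] are incomparable: [1] allows arbitrary contexts but works in the kernel regime. Without delay, regression reductions give $\tilde O(\sqrt{KpT})$ for our class [10], [11], which is better when $K<\sqrt T$. Theorem 1 shows that, under Assumption 2, the cost of additional arms stops growing at $K=\sqrt T$.

*Sharpness of Theorem 4.* For orthogonal vectors $w$ and $v$, three neurons produce the thin ridge
$$\sigma(\langle w+\varepsilon v,x\rangle)+\sigma(\langle w-\varepsilon v,x\rangle)-2\sigma(\langle w,x\rangle)=\sigma\big(\varepsilon|\langle v,x\rangle|-|\langle w,x\rangle|\big). \tag{3}$$
For unit $w$ and $v$, it has height $\varepsilon$ and squared $L^2$ norm of order $\varepsilon^3/d$. This cubic behaviour of split neurons is familiar from the study of over-parameterized training [21].

For $d\ge3$, average $m$ such ridges with a common $v$ and pairwise non-parallel $w$. The height is still $\varepsilon$, while the squared norm is of order $\varepsilon^3/(md)$ as $\varepsilon\to0$. Hence neither the exponent nor the factor $md$ in Theorem 4 can be improved.

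*Other exploration laws.* Suppose the $u_t$ are i.i.d. with density at least $\rho$ relative to the uniform law. The proof of Theorem 1 then applies with an extra factor $\rho^{-1/3}$. If instead $u_t=AG_t/\|AG_t\|$ with $G_t$ standard Gaussian, apply Theorem 4 to $f\circ A$. The extra factor is then the condition number of $A$.

## IV. Regret Analysis: Proof of Theorem 1

We first prove Theorem 4. The difficulty is that neurons may cluster and cancel at many scales, so individual weights cannot be identified. We therefore control the total signed weight of clusters, one scale at a time.

For standard Gaussians $Z,Z'$ with correlation $\rho$, the arc-cosine formula [22] gives
$$F(\rho):=\mathbb E|Z||Z'|=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)=\sum_{k\ge0}c_k\rho^{2k}. \tag{4}$$
Expanding $F''(\rho)=\frac2\pi(1-\rho^2)^{-1/2}$ shows that $c_k\ge c(k+1)^{-5/2}$. Also $\sum_kc_k=F(1)=1$.

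Fix $f=\sum_ia_i\sigma(\langle w_i,\cdot\rangle)$ and put $\rho_{ii'}=\langle w_i,w_{i'}\rangle$. Split $f$ into its odd and even parts,
$$f_o(x)=\tfrac12\Big\langle\sum_ia_iw_i,x\Big\rangle,\qquad f_e(x)=\tfrac12\sum_ia_i|\langle w_i,x\rangle|.$$
For a standard Gaussian vector $G$, symmetry and homogeneity give
$$\|f_o\|_\infty^2+\mathbb Ef_e(G)^2=\mathbb Ef(G)^2=d\|f\|_2^2. \tag{5}$$

The first lemma shows that $\|f\|_2$ controls a Gaussian energy of the neurons at every scale.

**Lemma 1.** *Let $\mathcal E(s)=\sum_{i,i'}a_ia_{i'}e^{-s(1-\rho_{ii'}^2)}$. For every $S\ge0$,*
$$\int_1^2\mathcal E(\lambda S)\,d\lambda\le C(1+S)^{3/2}\,d\|f\|_2^2 .$$

*Proof.* Let $A_k=\sum_{i,i'}a_ia_{i'}\rho_{ii'}^{2k}=\|\sum_ia_iw_i^{\otimes2k}\|^2\ge0$. By (4), $\mathbb Ef_e(G)^2=\frac14\sum_kc_kA_k$. Hence (5) gives
$$\sum_k(k+1)^{-5/2}A_k\le Cd\|f\|_2^2.$$
Moreover $\mathcal E(s)=\sum_ke^{-s}s^kA_k/k!\ge0$.

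If $S\le1$, the claim follows from $2^k/k!\le C(k+1)^{-5/2}$. If $S>1$, then
$$\frac1S\int_S^{2S}\mathcal E(s)\,ds\le CS^{3/2}\sum_k\frac{A_k}{k!}\int_1^\infty s^{k-5/2}e^{-s}\,ds .$$
The last integral is at most $1$ for $k\le1$ and at most $\Gamma(k-3/2)$ for $k\ge2$. Since $\Gamma(k-3/2)/k!\le Ck^{-5/2}$, the claim follows. ∎

We now adapt the multiscale partition argument used for Wasserstein distances [23]. Randomly shifted grids turn sums of squared cell weights into kernel energies, as with random binning features [24]. Here the cells must have smooth boundaries for Lemma 1 to apply. The boundaries must also be thin, so that each neuron meets $O(1)$ cells on average.

*Proof of Theorem 4.* Fix $x\in\mathbb S$, and put $\phi(i)=|\langle w_i,x\rangle|$ and $\delta_{ii'}=\sqrt{2(1-\rho_{ii'}^2)}$. Then
$$|\phi(i)-\phi(i')|\le\min_\pm\|w_i\pm w_{i'}\|\le\delta_{ii'} .$$

**Step 1: a random projection.** Let $\ell=\lceil2\log_2(2m)\rceil$. Draw independent $d\times d$ standard Gaussian matrices $G_1,\dots,G_\ell$, and an independent $\lambda$ uniform on $[1,2]$. Set
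$$y_i=\sqrt\lambda\,(w_i^\top G_lw_i)_{l\le\ell}\in\mathbb R^\ell .$$
Given $\lambda$, the vector $y_i-y_{i'}$ has law $N(0,\lambda\delta_{ii'}^2I)$. By a union bound, the event
$$\mathcal G=\{\|y_i-y_{i'}\|_\infty\ge\delta_{ii'}/2\text{ for all }i,i'\}$$
has probability at least $1-m^22^{-\ell}\ge3/4$.

**Step 2: smooth cells.** Fix a smooth probability density $\kappa$ supported in $[0,1]$, and let $\chi=\mathbf 1_{[0,1]}*\ell\kappa(\ell\,\cdot)$. Then $0\le\chi\le1$, the support of $\chi$ lies in $[0,1+1/\ell]$, and $\sum_{z\in\mathbb Z}\chi(s-z)=1$. Also
$$\int\chi^2\le1,\qquad\int(\chi')^2\le C\ell,\qquad\int(\chi'')^2\le C\ell^3. \tag{6}$$
Take independent shifts $U_{jl}$ uniform on $[0,1]$. For $j\ge-1$ and $z\in\mathbb Z^\ell$, define
$$\chi_{j,z}(i)=\prod_{l\le\ell}\chi(2^jy_{il}+U_{jl}-z_l).$$
For each $j$ and $i$, these numbers sum to one over $z$.

Whenever $\chi_{j,z}$ is not identically zero, choose a neuron $i(j,z)$ at which it is positive, and set
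$$\phi_j(i)=\sum_z\chi_{j,z}(i)\,\phi(i(j,z)).$$
On $\mathcal G$, two neurons $i,i'$ at which $\chi_{j,z}$ is positive satisfy $\delta_{ii'}\le4\cdot2^{-j}$. Hence $|\phi_j(i)-\phi(i)|\le4\cdot2^{-j}$.

**Step 3: chaining.** For $j\ge0$, call a pair $(z,z')$ active if $\chi_{j,z}\chi_{j-1,z'}$ is positive at some neuron. Let $P_j$ be the number of active pairs, and let
$$V_j=\sum_{z,z'}\Big(\sum_ia_i\chi_{j,z}(i)\chi_{j-1,z'}(i)\Big)^2.$$
For $j\ge1$, summing over active pairs,
$$\phi_j-\phi_{j-1}=\sum_{z,z'}\big[\phi(i(j,z))-\phi(i(j-1,z'))\big]\chi_{j,z}\chi_{j-1,z'} .$$
On $\mathcal G$, each bracket is at most $12\cdot2^{-j}$ in absolute value. Likewise $\phi_0=\sum_{z,z'}\phi(i(0,z))\chi_{0,z}\chi_{-1,z'}$ has coefficients in $[0,1]$. By Cauchy–Schwarz, on $\mathcal G$ and for every integer $J\ge0$,
$$2|f_e(x)|\le4B\,2^{-J}+12\sum_{j=0}^J2^{-j}\sqrt{P_jV_j}. \tag{7}$$

**Step 4: expectations.** In each coordinate and at each level, a neuron meets at most $1+1/\ell$ cells in expectation over the shift. Thus $\mathbb EP_j\le m(1+1/\ell)^{2\ell}\le e^2m$.

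Let $\mu(d\omega)=|\hat\chi(\omega)|^2d\omega/(2\pi)$. For $U$ uniform on $[0,1]$, Plancherel's theorem gives
$$\mathbb E\sum_{z\in\mathbb Z}\chi(s+U-z)\chi(s'+U-z)=\int e^{\mathrm i\omega(s-s')}\mu(d\omega).$$
Expand the square in $V_j$. Average first over the shifts, then over the matrices $G_l$, and then over $\lambda$. With $Q=\|\omega+\omega'/2\|^2$ for $\omega,\omega'\in\mathbb R^\ell$, this gives
$$\mathbb EV_j=\int\Big(\int_1^2\mathcal E(\lambda4^jQ)\,d\lambda\Big)\,\mu^{\otimes2\ell}(d\omega,d\omega').$$
By (6), $\mu$ has mass at most $1$, second moment at most $C\ell$ and fourth moment at most $C\ell^3$. Therefore $\int Q^2d\mu^{\otimes2\ell}\le C\ell^4$, and Hölder's inequality gives $\int Q^{3/2}d\mu^{\otimes2\ell}\le C\ell^3$. Lemma 1 now yields
$$\mathbb EV_j\le C\,8^j\ell^3d\|f\|_2^2.$$

**Step 5: choosing the finest scale.** Put $b=\sqrt{md\ell^3}\,\|f\|_2$. The left side of (7) is deterministic, its right side is nonnegative, and $\mathbb P(\mathcal G)\ge3/4$. Take expectations, and use $\|f_o\|_\infty\le b$ from (5). Since $x$ was arbitrary,
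$$\|f\|_\infty\le C\big(B\,2^{-J}+b\,2^{J/2}\big).$$
If $0<b<B$, choose $2^J$ within a factor two of $(B/b)^{2/3}$ to get $\|f\|_\infty\le CB^{1/3}b^{2/3}$. If $b\ge B$, this bound follows from $\|f\|_\infty\le B$. If $b=0$, then $f=0$. ∎

Combining Theorem 4 with a standard covering argument gives a uniform guarantee for least squares.

**Lemma 2.** *Let $\hat f$ be a least-squares fit in $\mathcal N(m,1)$ to $n\le T$ i.i.d. observations with uniform inputs. Under Assumption 1,*
$$\mathbb E\|\hat f-h\|_\infty\le C\iota^{4/3}(p^2/n)^{1/3}.$$

*Proof.* For $f\in\mathcal N(m,1)$ put $g=f-h$, so that $|g|\le2$. The excess training loss of $f$ is
$$L(f)=\sum_{i\le n}\big(g(u_i)^2-2\xi_ig(u_i)\big).$$
By sub-Gaussianity and the bound $e^{-s}\le1-2s/3$ on $[0,1/2]$,
$$\mathbb Ee^{-L(f)/4}\le\big(\mathbb Ee^{-g(u_1)^2/8}\big)^n\le e^{-n\|g\|_2^2/12}.$$
Covering the output weights in $\ell_1$ and each $w_i$ in $\ell_2$ gives a $1/n$-net $\mathcal C$ of $\mathcal N(m,1)$ in supremum norm, with $\log|\mathcal C|\le Cp\log(2n)$. By Jensen's inequality,
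$$\mathbb E\max_{f\in\mathcal C}\big[n\|f-h\|_2^2/12-L(f)/4\big]\le\log|\mathcal C|.$$
Let $f'$ be the net point nearest to $\hat f$. Since $L(\hat f)\le0$, we have $L(f')\le\frac1n\sum_i(4+2|\xi_i|)$, and so $\mathbb EL(f')\le6$. It follows that
$$\mathbb E\|\hat f-h\|_2^2\le Cp\log(2n)/n.$$
Apply Theorem 4 to $\hat f-h\in\mathcal N(2m,2)$ and use Jensen's inequality again. ∎

The last lemma shows that the exploration schedule adapts to the delay distribution.

**Lemma 3.** *For every $t$, $\mathbb E\alpha_t\le8\psi_p(\lceil t/2\rceil)$. Moreover, $N_{T+1}\le1+\sum_{t\le T}\alpha_t$.*

*Proof.* The sequence $\alpha_t$ is nonincreasing. If $t$ is the last exploratory round up to $T$, then $N_{T+1}\le1+t\alpha_t$. This proves the second claim.

Next, $N_{s+1}\ge s\alpha_s$ for all $s$. This is immediate if $s=1$ or if round $s$ is not exploratory. Otherwise, by induction, $N_{s+1}\ge(s-1)\alpha_{s-1}+1\ge s\alpha_s$.

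The first claim is trivial for $t=1$. For $t\ge2$, put
$$s=\lfloor t/2\rfloor,\qquad t'=\lceil t/2\rceil,\qquad q=q(t'),\qquad a_0=\big(2p^2/(sq)\big)^{1/4}.$$
Whether a round is exploratory depends only on earlier delays. Hence the delays $\tau^{(1)},\tau^{(2)},\dots$ of successive exploratory rounds are i.i.d.

Let $a_0\le a\le1$. If $\alpha_t\ge a$, then at least $\lceil sa\rceil$ of the first $s$ rounds are exploratory, and so
$$\sum_{i\le\lceil sa\rceil}\mathbf 1\{\tau^{(i)}<t'\}\le M_t\le\frac{p^2}{a^3}\le\frac{sqa}2.$$
By the Chernoff bound, $\mathbb P(\alpha_t\ge a)\le e^{-sqa/8}$. If $a_0\le1$, integrating gives $\mathbb E\alpha_t\le a_0+8/(sq)\le5a_0$. Thus $\mathbb E\alpha_t\le5\min\{1,a_0\}$ in all cases. The claim follows from $s\ge t'/2$. ∎

*Proof of Theorem 1.* Condition on all the delays. The exploratory rounds and their order of arrival are then deterministic, and their observations are i.i.d. with uniform inputs.

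Every round costs at most $2$. A non-exploratory round also costs at most $2\|\hat f_t-h\|_\infty$, whatever $\mathcal A_t$ is. In such a round $\alpha_t<1$, so $\alpha_t=(p^2/M_t)^{1/3}$, and the fit uses at least $M_t/2$ observations. By Lemma 2, the conditional expected cost of the round is at most $C\iota^{4/3}\alpha_t$.

Counting the exploratory rounds with Lemma 3, we obtain
$$R_T\le2+\sum_{t=1}^T\mathbb E\big[2\alpha_t+\min\{2,\,C\iota^{4/3}\alpha_t\}\big].$$
Lemma 3 and $\Psi_T(p)\ge1$ give (1).

For (2), each term with $t\le2D$ is at most $4$. For $t>2D$, use Lemma 3 and $\psi_p(\lceil t/2\rceil)\le(2p^2/(t\,q(D)))^{1/4}$, and sum over $t$. ∎

## V. Lower Bounds: Proofs of Theorems 2 and 3

In the constructions for Theorems 2 and 3(a), the nearly optimal arms are too numerous to search, and the informative arms are costly. Hao, Lattimore and Wang [25] used this tension for sparse linear bandits. Here it is created by thin ridges of neurons.

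### A. From Delays to Erasures

Choose $H\le T$ to maximize $t\psi_p(t)$, and write $\psi=\psi_p(H)$ and $q=q(H)$. Since $\psi_p(t)\le H\psi/t$ for $t\le T$,
$$H\psi\ge\frac{\Psi_T(p)}{1+\log T},\qquad T^{-1/4}\le\psi\le1,\qquad qH\psi^4\le p^2. \tag{8}$$
It suffices to bound the regret $R_H$ of the first $H$ rounds from below.

During these rounds, a reward with delay at least $H$ is never seen. We reveal each delay, and each reward with delay less than $H$, immediately after the action. This can only help the agent. Each reward is then observed with probability $q$, independently of the action.

### B. Hidden Ridges

Let $\ell=\lceil C_1\iota\rceil$ for a large absolute constant $C_1$. The constant in the hypothesis of Theorem 2 is chosen after $C_1$, so that $m/\ell$ and $d/\ell^3$ are as large as needed. We use the cap bound $\mathbb P(|\langle u,v\rangle|>s)\le2e^{-ds^2/2}$ for uniform $u$ and fixed $v\in\mathbb S$.

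Put $d'=\lfloor(d-1)/2\rfloor$. By the cap bound and a union bound, there is a set $\mathcal Z$ of $N=\lfloor e^{d'/(16\ell^2)}\rfloor$ unit vectors in $\mathbb R^{d'}$ with $|\langle z,z'\rangle|\le1/(2\ell)$ for $z\ne z'$. The quantity $\Lambda=\log N$ satisfies
$$\Lambda\ge8\ell,\qquad cd/\ell^2\le\Lambda\le d/\ell^2.$$
For $y,z\in\mathcal Z$, define the orthogonal unit vectors
$$v_y=\tfrac1{\sqrt2}(1,y,0),\qquad w_{y,z}=\tfrac12(-1,y,\sqrt2\,z)$$
in $\mathbb R\times\mathbb R^{d'}\times\mathbb R^{d'}\subseteq\mathbb R^d$.

By Bernstein's theorem [26], the error of best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree $\ell$ is at least $c/\ell$. Chebyshev's alternation theorem then gives a signed measure $\nu$ on at most $\ell+2$ points of $[-1,1]$ such that
$$|\nu|([-1,1])=1,\qquad\int s^j\,d\nu=0\quad(0\le j\le\ell),\qquad\int|s|\,d\nu\ge c/\ell.$$
Such measures are a standard tool for minimax lower bounds [27].

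With $k=\lfloor(m-1)/(\ell+2)\rfloor$ and $\varepsilon=\psi/8$, define the ridges
$$g_{y,z}(x)=\frac1{4k}\int\sigma(\langle w_{y,z}+\varepsilon sv_y,x\rangle)\,\nu(ds).$$

**Lemma 4.** *The following hold.*

*(a) $|g_{y,z}(x)|\le\varepsilon|\langle v_y,x\rangle|/(4k)$, and $g_{y,z}(x)=0$ if $|\langle w_{y,z},x\rangle|\ge\varepsilon|\langle v_y,x\rangle|$.*

*(b) $g_{y,z}(v_y)=\Delta/k$, where $\Delta\ge c\psi/\ell$ does not depend on $y$ or $z$. Also $g_{y,z}(v_{y'})=0$ for $y'\ne y$.*

*(c) For uniform $u$ and $z\ne z'$, $|\mathbb E\,g_{y,z}(u)g_{y,z'}(u)|\le2^{-\ell}$.*

*Proof.* For the first part of (a), subtract the value of the integrand at $s=0$. Under the condition in the second part, the integrand is affine in $s$ on $[-1,1]$, so the integral vanishes.

For (b), we have $\Delta=\frac\varepsilon8\int|s|\,d\nu$. For $y'\ne y$, $|\langle w_{y,z},v_{y'}\rangle|\ge1/(4\sqrt2)>\varepsilon$, so (a) applies.

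For (c), let $\rho=\langle w_{y,z},w_{y,z'}\rangle\in[1/4,3/4]$. Since $\nu$ annihilates affine functions, we may replace $\sigma$ by $|\cdot|/2$. By (4), the expectation equals $(64k^2d)^{-1}\iint\Phi(\varepsilon s,\varepsilon s')\,\nu(ds)\nu(ds')$, where
$$\Phi(a,a')=\sqrt{(1+a^2)(1+a'^2)}\;F\Big(\frac{\rho+aa'}{\sqrt{(1+a^2)(1+a'^2)}}\Big).$$
For complex $|a|\le1/4$ and real $|a'|\le1/4$, the argument of $F$ has modulus below $0.9$. Hence $\Phi(\cdot,a')$ is analytic on this disc and bounded by $2$. By Cauchy's estimates, its Taylor polynomial of degree $\ell$ has error at most $2^{1-\ell}$ for $|a|\le1/8$. The measure $\nu$ annihilates this polynomial. ∎

The agent sees $u_t$ before deciding whether to play it, so we must allow for selective sampling. A *tester* sees $u_1,\dots,u_H$ one at a time and may use private randomness. After seeing $u_t$, it may request the label $g(u_t)+\xi_t$, where $\xi_t$ is standard Gaussian. Its transcript includes its randomness. Set
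$$\beta=\sqrt{2\ell/d},\qquad b=\frac{\varepsilon\beta}k,\qquad\theta=8\varepsilon\sqrt{2\ell},\qquad n=\frac\Lambda{4b^2\theta}.$$
Since $k\ge cm/\ell$, (8) gives
$$n\ge\frac{cp^2}{\psi^3\ell^6}\ge\frac{c\,qH\psi}{\ell^6}. \tag{9}$$

**Lemma 5.** *Fix $y$ and a tester that requests at most $n$ labels. Let $P_0$ be the law of its transcript when $g=0$. Let $\bar P$ be the law when $g=g_{y,Z}$ with $Z$ uniform on $\mathcal Z$. Then $\mathrm{TV}(P_0,\bar P)\le1/(4k)$.*

*Proof.* We drop the index $y$ and write $P_z$ for the law when $g=g_z$.

**Step 1: the requests can concentrate on only a few ridges.** Say that $u$ *meets* $z$ if $|\langle w_z,u\rangle|\le\varepsilon\beta$.

For distinct $z_1,\dots,z_\ell$, the Gram matrix of the vectors $w_{z_i}$ is at least $I/4$. The projection of a uniform $u$ onto an $\ell$-dimensional subspace has density at most $(d/2\pi)^{\ell/2}$. Hence $(\langle w_{z_i},u\rangle)_{i\le\ell}$ has density at most $d^{\ell/2}$. So $u$ meets all of $z_1,\dots,z_\ell$ with probability at most $(2\varepsilon\beta\sqrt d)^\ell=(\theta/4)^\ell$.

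Let $M=\lceil2\ell/\theta\rceil$. Then $M\le1+\sqrt\ell/\varepsilon$, which gives $M\le N^{1/4}$ and $b^2M\le1/8$.

Fix $\mathcal Z'\subset\mathcal Z$ of size $M$. Call $u$ *heavy* for $\mathcal Z'$ if it meets more than $\theta M$ of its elements. Since $\theta M\ge2\ell$, a heavy point meets at least $(\theta M/2)^\ell$ ordered $\ell$-tuples of distinct elements. By Markov's inequality, $u$ is heavy with probability at most $2^{-\ell}$.

The probability that at least $j$ of the $u_t$ are heavy is therefore at most $(T2^{-\ell})^j\le e^{-j}$. There are at most $e^{M\Lambda}$ sets $\mathcal Z'$. Thus, with probability at least $1-1/N-2Te^{-\ell}$, both of the following hold:

- every $\mathcal Z'$ has at most $2M\Lambda$ heavy points;
- $|\langle v,u_t\rangle|\le\beta$ for all $t\le H$.

Call such a sequence $(u_t)$ *regular*. For a regular sequence, Lemma 4(a) gives $|g_z(u_t)|\le b\,\mathbf 1\{u_t\text{ meets }z\}$.

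Let $I_z$ be the sum of $g_z(u_t)^2$ over the requested rounds. For a regular sequence and any choice of requests, the average of $I_z$ over any $\mathcal Z'$ is at most $b^2(n\theta+2M\Lambda)\le\Lambda/2$. Hence fewer than $M$ elements $z$ have $I_z>\Lambda/2$.

**Step 2: the ridge cannot be identified.** Let $\hat Z$ be any randomized estimator of $Z$. Condition on a regular sequence and on all private randomness. The list
$$\mathcal L=\{\hat Z\}\cup\{z:I_z>\Lambda/2\}$$
has at most $M$ elements.

For a given $z$, stop when the running sum $I_z$ first exceeds $\Lambda/2$, or at the end if it never does. The event $\{z\in\mathcal L\}$ is determined at this stopping time, and the stopped sum is at most $\Lambda/2+1$.

Under $P_0$, the square of the stopped likelihood ratio $dP_z/dP_0$ equals
$$e^{I_z}\exp\Big(2\sum g_z(u_t)\xi_t-2I_z\Big),$$
with both sums taken over the requests up to the stopping time. The second factor is a stopped martingale of mean one. By Cauchy–Schwarz,
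$$P_z(z\in\mathcal L)\le\big(e\sqrt N\,P_0(z\in\mathcal L)\big)^{1/2}.$$
By Jensen's inequality, the average of this bound over $z$ is at most $(eM/\sqrt N)^{1/2}\le2N^{-1/8}$. Removing the conditioning and using $N\ge e^{8\ell}$, we get
$$\bar P(\hat Z=Z)\le5Te^{-\ell}. \tag{10}$$

**Step 3: the ridge cannot be detected.** Let $\pi_t$ be the posterior of $Z$ before round $t$. Under $\bar P$, a label requested in round $t$ has conditional law $\sum_z\pi_t(z)N(g_z(u_t),1)$. Its KL divergence from $N(0,1)$ is at most its $\chi^2$ divergence, which is
$$\sum_{z,z'}\pi_t(z)\pi_t(z')\big(e^{g_z(u_t)g_{z'}(u_t)}-1\big)\le\Big(\sum_z\pi_t(z)g_z(u_t)\Big)^2+\max_zg_z(u_t)^4 .$$

We sum the first term over all rounds, requested or not. Since $u_t$ is independent of $\pi_t$, Lemma 4(c) bounds its expectation by $\mathbb E\sum_z\pi_t(z)^2+2^{-\ell}$. The quantity $\mathbb E\sum_z\pi_t(z)^2$ is the success probability of an estimator drawn from $\pi_t$, so (10) bounds it.

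The second term, summed over the requested rounds, has expectation at most $nb^4+2Te^{-\ell}$. Also
$$nb^4=\frac{\Lambda\varepsilon\sqrt{2\ell}}{32dk^2}\le\frac1{32k^2}.$$
By the chain rule, for $C_1$ large enough,
$$\mathrm{KL}(\bar P\,\|\,P_0)\le8T^22^{-\ell}+\frac1{32k^2}\le\frac1{8k^2}.$$
Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.* Fix $\mathcal Y\subset\mathcal Z$ of size $8T$, and let $\mathcal A_t=\{u_t\}\cup\{v_y:y\in\mathcal Y\}$. With $e_1$ the first coordinate vector, define
$$h_0(x)=\tfrac12\sigma(\langle e_1,x\rangle),\qquad h_{y,\mathbf z}=h_0+\sum_{i=1}^kg_{y,z_i}\quad(\mathbf z\in\mathcal Z^k).$$
These networks have at most $1+k(\ell+2)\le m$ neurons and norm at most $\frac12+\frac14\sqrt{1+\varepsilon^2}\le1$.

Let $E$ be the event that $\langle e_1,u_t\rangle\le1/4$ for all $t\le H$. By the cap bound, $\mathbb P(E)\ge15/16$. Let $X$ be the number of rounds in which $u_t$ is played and its reward is observed.

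Under $h_0$, playing a $u_t$ with $\langle e_1,u_t\rangle\le1/4$ costs at least $1/5$. Hence $\mathbb E_{h_0}[X\mathbf 1_E]\le5qR_H(h_0)$. If $5qR_H(h_0)>n/16$, then (9) gives $R_H(h_0)\ge cH\psi/\ell^6$, and the theorem follows from (8).

Otherwise, $\mathbb P_{h_0}(E\cap\{X>n\})\le1/16$. Choose $y\in\mathcal Y$ such that, under $h_0$, the arm $v_y$ is played in the first $H$ rounds with probability at most $1/8$. Then the event
$$A=E\cap\{X\le n\}\cap\{v_y\text{ is never played}\}$$
has probability at least $3/4$ under $h_0$.

Consider a tester that simulates the agent. It generates the erasures, and the rewards of the arms $v_{y'}$ with $y'\ne y$, by itself. By Lemma 4(b), these rewards have the same law under $h_0$ and $h_{y,\mathbf z}$. When the reward of $u_t$ is needed, the tester requests a label and adds $h_0(u_t)$. It halts if $v_y$ is played or if more than $n$ labels would be needed. Its transcript determines whether $A$ occurs.

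Let $Z_1,\dots,Z_k$ be independent and uniform on $\mathcal Z$, and add the ridges $g_{y,Z_i}$ to $g$ one at a time. Given the earlier ridges, a tester can add their values to its labels itself. So Lemma 5 applies at each step, and the probability of $A$ changes by at most $1/(4k)$.

Therefore some $\mathbf z$ satisfies $\mathbb P_{h_{y,\mathbf z}}(A)\ge1/2$. On $A$, every round costs at least $\Delta$. For the arms $v_{y'}$ this follows from Lemma 4(b). For $u_t$ it follows from $h_{y,\mathbf z}(u_t)\le1/8+\varepsilon/4<h_0(v_y)$. Thus $R_H\ge H\Delta/2\ge cH\psi/\ell$, and (8) completes the proof. ∎

### C. The Whole Sphere

*Proof of Theorem 3.* In this subsection $k=\lceil\log_2T\rceil+5$. All the networks below depend only on the first $k$ coordinates, so we identify an arm with its projection $x$ onto the unit ball of $\mathbb R^k$.

Let $V=\{\pm k^{-1/2}\}^k$. For $v\in V$, let $O_v$ be the union of the open orthants containing $v$ and $-v$. Each point lies in $O_v$ for at most two $v$. Hence, under any fixed reward function, some $O_v$ is visited at most $2T/2^k\le1/16$ times in expectation.

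**(a)** Apply Section V-A with $p=1$. Let $h_0(x)=\|x\|_1/(4k)$. It has $2k$ neurons and norm $1/2$, and it is maximized at every point of $V$.

If $v'\in V$ has the signs of $x$, then playing $x$ under $h_0$ costs
$$\frac{1-\langle x,v'\rangle}{4\sqrt k}\ge\frac{\|x-v'\|^2}{8\sqrt k}.$$
Call $x$ *far* if its distance from $V$ exceeds $1/(2k^{3/2})$. A far arm costs at least $1/(32k^{7/2})$.

Choose $v$ so that $O_v$ has at most $1/16$ expected visits under $h_0$. Let $\zeta$ be uniform in the ball of radius $1/(2k)$ in $v^\perp$, and put
$$w=v-kv_1e_1+\zeta.$$
Then $w\perp v$ and $\|w\|\le\sqrt{k-1}+1/(2k)\le\sqrt k$. With $\varepsilon=\psi/(2k^3)$, define
$$g_\zeta(x)=\frac1{16\sqrt k}\,\sigma\big(\varepsilon|\langle v,x\rangle|-|\langle w,x\rangle|\big).$$
By (3), $h_0+g_\zeta\in\mathcal N(2k+3,1)$. Also $0\le g_\zeta\le g_\zeta(v)=\Delta$, where now $\Delta=\psi/(32k^{7/2})$.

Let $x\notin O_v$. There are two cases.

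- If $x$ is not far, it lies within $1/(2k^{3/2})$ of some $v'\ne\pm v$. Since $|\langle v-kv_1e_1,v'\rangle|\ge2/k$, we get $|\langle w,x\rangle|\ge1/k$. Hence $g_\zeta(x)=0$.
- If $x$ is far, put $s=\langle v,x\rangle$. When $s=0$, we have $g_\zeta(x)=0$. Otherwise some coordinate satisfies $x_i\,sv_i\le0$, so $\|x-sv\|\ge|s|/\sqrt k$. The density of $\langle\zeta,x\rangle$ is at most $Ck^{3/2}/\|x-sv\|$. Hence $\mathbb P_\zeta(g_\zeta(x)>0)\le C\varepsilon k^2$.

Under $h_0$, the expected number of far plays is at most $32k^{7/2}R_H(h_0)$. Therefore
$$\mathbb E_\zeta\,\mathrm{KL}(\mathbb P_{h_0}\|\mathbb P_{h_0+g_\zeta})\le\frac{q\Delta^2}2\Big(\frac1{16}+C\varepsilon k^{11/2}R_H(h_0)\Big)\le\frac1{32}+Cq\psi^3R_H(h_0).$$
By (8), either $R_H(h_0)\ge cH\psi$, or this divergence is at most $1/8$ for some $\zeta$.

In the second case, Pinsker's inequality shows that under $h_0+g_\zeta$ the agent avoids $O_v$ with probability at least $1/2$. The cost of an arm $x$ is at least
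$$[h_0(v)-h_0(x)]+[\Delta-g_\zeta(x)].$$
Both brackets are nonnegative, and for $x\notin O_v$ one of them is at least $\Delta$. Thus $R_H\ge H\Delta/2$.

In either case (8) gives $R_T\ge ck^{-5}\Psi_T(1)$. Finally, $\psi_1(t)\ge T^{-1/4}$ gives $\Psi_T(1)\ge T^{3/4}$.

**(b)** Choose $v$ so that $O_v$ has at most $1/16$ expected visits when all rewards are zero. Let
$$f(x)=\frac1{3k}\Big(\frac{\sigma(\langle v,x\rangle)}{\sqrt k}-\sum_{i=1}^k\big|x_i-\langle v,x\rangle v_i\big|\Big)\in\mathcal N(2k+1,1).$$
If $f(x)>0$, then $|x_i-\langle v,x\rangle v_i|<\langle v,x\rangle|v_i|$ for every $i$, so $x\in O_v$. Hence $h=\sigma(f)$ vanishes outside $O_v$, while $h(v)=1/(3k^{3/2})$.

Until it enters $O_v$, the agent behaves as it does under zero rewards. With probability at least $15/16$ it never enters. Thus $R_T\ge T/(4k^{3/2})$. ∎

## VI. Conclusion

This work characterized the regret of delayed contextual bandits with many arms when the reward is a bias-free two-layer ReLU network of finite width and one arm per round is uniformly distributed. Above polylogarithmic width and dimension, the minimax regret is $\Psi_T(md)$ up to logarithms, for every delay distribution. The delay term is small because these networks can be learned uniformly from inputs chosen without reference to any reward, so exploration never has to wait for feedback.

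Three questions remain open. The first is the optimal dependence on $m$ and $d$ when the whole sphere is available, where our bounds differ by a factor $\sqrt{md}$. The second is the optimal exponent of $T$ when $m$ and $d$ are fixed, a regime our lower bounds do not cover. The third is to find conditions under which gradient descent can replace the exact least-squares fit.
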